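# Low-Rank Gaussians with Sparse Precision Matrices: Four Neighbours Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive sensing with a Gaussian mixture model (GMM) draws on two assumptions: (i) each covariance matrix has low rank, so that few measurements determine a signal; (ii) each precision matrix is sparse, typically linking a pixel to its four neighbours, so that the model can be learned. We ask which image models satisfying (i) also satisfy (ii), and find that all of them do, down to a sharp resolution. Every Gaussian image of rank $r$, magnified by a factor $C\sqrt r$, is a limit of four-neighbour Gaussian Markov random fields. The fields have no hidden variables and have polynomial condition numbers, and the order $\sqrt r$ is optimal. More generally, the ranks of cross-covariances determine the magnification that any given Gaussian needs, up to a logarithm. For $\alpha$-Hölder images with $n$ pixels and rank $r\le\sqrt n$, the four-neighbour restriction causes a worst-case reconstruction error of exact order $(r/n)^{\alpha/2}$. Choosing the same number of edges freely improves this to exactly $(r/(n\log n))^{\alpha/2}$ when $r\ge C\log n$.

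## 1 Introduction

Yang, Liao, Chen and Carin [1] reconstruct images from compressive measurements using a GMM with sparse precision matrices. Their group-sparse prior favours the entries that join a pixel to its four neighbours. Their error analysis also invokes the theorem of Renna et al. [2], by which a known GMM with covariances of rank at most $r$ permits perfect low-noise reconstruction from $r+1$ measurements. The same Gaussian must therefore have a nearly low-rank covariance and a sparse precision matrix.

These requirements appear to conflict. A rank-$r$ model on $n$ pixels has about $rn$ parameters, and the obvious graphical representation, which regresses every pixel on $r$ chosen ones, has about $rn$ edges. A four-neighbour Gaussian Markov random field (GMRF) has fewer than $2n$ edges. To our knowledge, the models that meet both requirements have not been described.

Earlier GMRF approximations treat special covariances and use larger neighbourhoods. Rue and Tjelmeland [3] fit stationary stencils numerically. Lindgren et al. [4] represent Matérn fields with a stencil that grows with the smoothness. Schäfer et al. [5] approximate Green's functions of planar elliptic operators using inverse Cholesky factors with $O(n\log^2(n/\epsilon))$ nonzeros. Their Kullback–Leibler guarantee is stronger than the mean-square guarantees below, but it does not cover general covariances. Universality theorems are known for electrical and elastic networks [6], elastic composites [7] and spin models [8]. They rely on auxiliary variables or microstructure that the observer ignores, whereas in an image model every variable is a pixel and must take the right value.

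This paper makes two contributions. First, we prove a converse to the Markov property. In a four-neighbour GMRF, the cross-covariance between a square and its exterior has rank at most the perimeter of the square. We show that, up to a logarithmic magnification, this is the only constraint on limits of such fields. For low-rank models the logarithm disappears.

Second, we determine the worst-case cost of the sparsity assumption up to constant factors, both for approximating the signal law and for compressive reconstruction. We do so for the four-neighbour pattern and for a freely chosen pattern. These are the exactly sparse counterparts of the two priors in [1].

The proofs borrow several ideas: multiscale realization of a Gaussian vector [9], routing the levels of a hierarchy on separate lattice lines [10], planar crossovers [11], contracting edges by large weights [12], and Lupanov's tables of partial sums [13]. The step that removes the hidden variables is Lemma 2, which stores them in the low-order digits of the visible pixels.

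**Notations.** Images are indexed by an $L\times L$ grid, and $n=L^2$. We write $M'$ for the transpose of $M$, $\operatorname{col}M$ for its column space, $\|M\|_F$ for its Frobenius norm and $\|M\|_{\max}$ for its largest absolute entry. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 2 Representing a Gaussian by a Sparse Precision Matrix

### 2.1 Reconstruction with a given GMM

Let $y=\Phi x+e$, with $\Phi\in\mathbb R^{m\times n}$ and $e\sim\mathcal N(0,\kappa^{-1}I)$. Under the prior $\sum_k\pi_k\mathcal N(\mu_k,\Sigma_k)$, the minimum mean squared error (MMSE) is attained by

$$
\hat x=\sum_k\beta_k(y)\Big[\mu_k+\Sigma_k\Phi'(\Phi\Sigma_k\Phi'+\kappa^{-1}I)^{-1}(y-\Phi\mu_k)\Big],\tag{1}
$$

where the weights $\beta_k(y)\propto\pi_k\,\mathcal N(y\,|\,\Phi\mu_k,\Phi\Sigma_k\Phi'+\kappa^{-1}I)$ sum to one. The formula allows singular $\Sigma_k$.

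### 2.2 Two sparsity classes

Let $\mathcal G$ be the set of positive definite matrices $\Omega$ with $\omega_{uv}=0$ unless the pixels $u,v$ coincide or share a side. Let $\mathcal S\supset\mathcal G$ be the set of positive definite matrices with at most $2n$ nonzeros above the diagonal. For either class $\mathcal C$, a covariance matrix is a *$\mathcal C$-limit* if it is a limit of matrices $\Omega^{-1}$ with $\Omega\in\mathcal C$.

Let $\Omega\in\mathcal G$ and $\Gamma=\Omega^{-1}$, and let $Q$ be a square of side $a$. Then $\Gamma_{Q,Q^c}=-\Omega_{Q,Q}^{-1}\Omega_{Q,Q^c}\Gamma_{Q^c,Q^c}$, and at most $4a$ edges leave $Q$. Hence

$$
\operatorname{rank}\Gamma_{Q,Q^c}\le4a.\tag{2}
$$

This inequality passes to $\mathcal G$-limits.

### 2.3 Hiding a variable in the low-order digits

Conditional independence need not pass to limits [14]. For independent standard normal $z_1,z_2$, consider the image

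$$
\begin{pmatrix}z_1&z_2&z_1\\ z_1&z_2+\eta z_1&z_1\end{pmatrix}.
$$

For $\eta\ne0$ the middle column determines both outer columns, so they are conditionally independent given it. As $\eta\to0$, the middle column displays only $z_2$, while $z_1$ still passes through it. Our construction runs an entire linear computation in this way.

## 3 Theoretical Analysis

Theorem 1 describes the $\mathcal G$-limits. Theorems 2 and 3 give the cost of restricting the precision matrix to $\mathcal G$ and to $\mathcal S$. All proofs are in the Supplementary Material.

**Definition 3.1** *Let $\Sigma$ be the covariance of a $g\times g$ image, where $g=2^J$ and $J\ge1$. Its magnification $\Sigma^{[b]}$ is the covariance obtained by replacing each pixel with a $b\times b$ block of copies.*

**Definition 3.2** *For $1\le j<J$, let $\rho_j$ be the largest rank of $\Sigma_{Q,Q^c}$ over dyadic squares $Q$ of side $2^j$. Put $\rho_0=1$ and $\tau(\Sigma)=\sum_{j=0}^{J-1}2^{-j}\rho_j$.*

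**Definition 3.3** *Let $L$ be a power of two and $0<\alpha\le1$. The class $\mathcal H_r$ consists of the covariances of rank at most $r$ whose centred Gaussian images satisfy*
$$
\mathbb Ex_u^2\le1,\qquad\mathbb E(x_u-x_v)^2\le(\|u-v\|_\infty/L)^{2\alpha}.
$$

**Definition 3.4** *Let $x\sim\mathcal N(0,\Sigma)$. The approximation error $D(\Sigma,\Omega)$ is the minimum of $(\mathbb E\|x-x^*\|^2/n)^{1/2}$ over couplings with $x^*\sim\mathcal N(0,\Omega^{-1})$. The reconstruction error is*
$$
\mathcal E_m(\Sigma,\Omega)=\inf_{\kappa>0}\big(\mathbb E\|\hat x-x\|^2/n\big)^{1/2}.
$$
*Here $\Phi$ is independent of $x$ with i.i.d. standard normal entries, $y=\Phi x$, and $\hat x$ is given by (1) with the prior $\mathcal N(0,\Omega^{-1})$. The worst-case errors of a class $\mathcal C$ are*
$$
D_r(\mathcal C)=\sup_{\Sigma\in\mathcal H_r}\inf_{\Omega\in\mathcal C}D(\Sigma,\Omega),\qquad
\mathcal E_{r,m}(\mathcal C)=\sup_{\Sigma\in\mathcal H_r}\inf_{\Omega\in\mathcal C}\mathcal E_m(\Sigma,\Omega).
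$$

For $m\ge r$ the true prior reconstructs $x$ exactly, so $\mathcal E_{r,m}$ measures the cost of sparsity alone.

### 3.1 Theoretical results

**Theorem 1** *Let $\Sigma$ be as in Definition 3.1, with $\|\Sigma\|_{\max}\le1$, and let $n=(gb)^2$.*

*(a) If $b\ge C\tau(\Sigma)$, then for every $0<\epsilon\le1/2$ there is $\Omega\in\mathcal G$ with*
$$
\|\Omega^{-1}-\Sigma^{[b]}\|_{\max}\le\epsilon,\qquad(n/\epsilon)^{-C}I\preceq\Omega\preceq(n/\epsilon)^CI.
$$

*(b) If $\Sigma^{[b]}$ is a $\mathcal G$-limit, then $b\ge\frac14\max_j2^{-j}\rho_j\ge\tau(\Sigma)/(4J)$.*

The theorem determines the least admissible magnification of each individual covariance within a factor $O(\log g)$. It assumes neither smoothness nor stationarity. For low-rank models it gives the exact order.

**Corollary 1** *If $\Sigma$ has rank $r\ge1$, then $\Sigma^{[b]}$ is a $\mathcal G$-limit for every $b\ge C\sqrt r$. For generic $\Sigma$ of rank $r$, it is not a $\mathcal G$-limit for any $b<\sqrt r/8$.*

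**Corollary 2** *Suppose the covariances of a GMM are $\mathcal G$-limits. Then there is a sequence of GMMs with precision matrices in $\mathcal G$ such that, for every $\Phi$ and $\kappa$, the law of $y$ converges in total variation to the original one. The mean squared errors of their estimators (1), on data from the original GMM, converge to the MMSE.*

By [2, Theorem 3], when $\Phi$ is Gaussian and $m$ exceeds the rank of every component, the MMSE almost surely tends to zero with the noise. Four-neighbour GMMs therefore attain the $r+1$ measurement guarantee, to any accuracy, for every rank-$r$ mixture magnified by $C\sqrt r$.

The next two theorems concern images that have not been magnified.

**Theorem 2** *If $64\le r\le\sqrt n$ and $2r<m\le3n/r$, then*
$$
D_r(\mathcal G)\asymp\mathcal E_{r,m}(\mathcal G)\asymp(r/n)^{\alpha/2}.
$$
*If $r\ge\sqrt n\ge64$, and in particular with no rank constraint, then $D_r(\mathcal G)\asymp n^{-\alpha/4}$.*

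**Theorem 3** *If $C\log n\le r\le\sqrt n$ and $2r<m\le3n/r$, then*
$$
D_r(\mathcal S)\asymp\mathcal E_{r,m}(\mathcal S)\asymp\Big(\frac r{n\log n}\Big)^{\alpha/2}.
$$

In the worst case, the freedom to choose the graph is thus worth a factor $\log n$ in the number of pixels. Both reconstruction errors are also floors: raising $m$ from $2r+1$ to $3n/r$ changes them by at most a constant factor.

## 4 Examples

**Continuous fields.** Sample any mean-square continuous centred Gaussian field on $[0,1]^2$, and replace it by one of its values on each block of side about $C\sqrt L$. The result has rank at most $L$, so Corollary 1 applies. Hence every such field is approximated by four-neighbour GMRFs with $D\to0$.

For the kernel $e^{-\|s-t\|^2}$, truncating the series of $e^{2s\cdot t}$ at degree $O(\log n)$ gives rank $O(\log^2n)$ and error at most $1/n$. Blocks of side $O(\log n)$ then give $D=O(\log n/\sqrt n)$.

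**Larger stencils.** If a precision matrix links only pixels within distance $k$, the argument for (2) gives $\rho_j\le4k2^j$. Magnification by $O(k\log g)$ turns this model into a $\mathcal G$-limit.

**Signs are essential.** If all off-diagonal entries of $\Omega$ are nonpositive, then all conditional covariances are nonnegative. So $\Gamma=\Omega^{-1}$ satisfies $\Gamma_{uv}\Gamma_{ww}\ge\Gamma_{uw}\Gamma_{wv}$, and this survives limits. The kernel $e^{-\|s-t\|^2}$ violates the inequality when $w$ is the midpoint of $u\ne v$. No magnification of it is a limit of such fields, on any graph.

## 5 Conclusions

Low covariance rank and a four-neighbour precision matrix are compatible for every Gaussian image, down to a resolution of order $\sqrt r$ pixels. Below that scale they conflict, and Theorems 2 and 3 give the resulting error.

These results concern representation. The precision matrices we construct are inhomogeneous and have polynomially large entries, and we do not claim that the algorithm of [1] finds them. Whether the logarithmic gap in Theorem 1 can be narrowed remains open.

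# Supplementary Material

## 1 From Linear Equations to Precision Matrices

For $M\ge2$, an *$M$-system* is a triple of matrices $(A,Z,F)$, with all dimensions and absolute entries at most $M$, such that

$$
AF=0,\qquad ZF=I,\qquad\|s-FZs\|_\infty\le M\|As\|_\infty\quad\text{for all }s.\tag{3}
$$

The coordinates of $s$ are the *variables*. The rows of $A$ are the *equations*, the rows of $Z$ are the *sources*, and both are called *rows*. The *value* of a variable is the corresponding coordinate of $Fz$, where $z\sim\mathcal N(0,I)$. Condition (3) says that the equations determine all variables stably from the sources.

A *placement* of a system in a graph partitions the vertices into connected sets, one for each variable. Any two variables that share a row must have sets joined by an edge. Each vertex receives the value of its variable.

**Lemma 1** *Suppose an $M$-system has a placement in a graph $G$ with $n$ vertices, and let $0<\epsilon\le1/2$. There is $\Omega\succ0$, with off-diagonal support in $G$, whose inverse is entrywise within $\epsilon$ of the covariance of the vertex values. Both $\|\Omega\|$ and $\|\Omega^{-1}\|$ are at most $(Mn/\epsilon)^C$.*

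*Proof.* Let $0<\delta<1/2$ and $\Omega_1=Z'Z+(M^3/\delta)A'A$. Write $s=Fz+w$, with $z=Zs$ and $w\in\ker Z$. Then
$$
s'\Omega_1s=\|z\|^2+(M^3/\delta)\|Aw\|^2,
$$
and (3) gives $\|w\|^2\le M^3\|Aw\|^2$. Hence $\Omega_1\succ0$ and $0\preceq\Omega_1^{-1}-FF'\preceq\delta I$. In particular, $\Omega_1\succeq(M^4+1)^{-1}I$.

Let $P$ be the matrix that copies each variable to its set of vertices, and choose a root in each set. Put each diagonal entry of $\Omega_1$ at the corresponding root. Put each nonzero off-diagonal entry on one edge joining the corresponding sets. This defines a symmetric $\Omega_0$, supported on $G$ and the diagonal, with $P'\Omega_0P=\Omega_1$.

Write $x=Ps+d$, where $s$ lists the root values of $x$. Let $H(x)$ be the sum of $(x_u-x_v)^2$ over edges lying within the sets. Summing along paths to the roots gives $H(x)=H(d)\ge\|d\|^2/n^2$. Therefore, for some $t\ge n^2/\delta$ that is polynomial in $Mn/\delta$,
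$$
|x'\Omega_0x-s'\Omega_1s|\le\|\Omega_0\|\big(2\sqrt n\,\|s\|\|d\|+\|d\|^2\big)\le\delta\big(s'\Omega_1s+tH(d)\big).
$$

Define $\Omega$ by $x'\Omega x=x'\Omega_0x+tH(x)$. It is within factors $1\pm\delta$ of the form $s'\Omega_1s+tH(d)$. The inverse of that form is $P\Omega_1^{-1}P'+W$, with $0\preceq W\preceq\delta I$. Thus $\|\Omega^{-1}-PFF'P'\|\le C\delta nM^4$. Take $\delta=\epsilon/(CnM^4)$. ∎

Now suppose the variables and equations are divided among *cells*, and each cell has a distinguished *display variable*.

**Lemma 2** *Consider an $M$-system in which each equation has at most three variables and each source is a single variable. For $0<\eta<1$ there is an $(M/\eta)^C$-system on the same cells such that:*

1. *A cell that had $k$ variables and equations has $O(k)$ variables and rows.*
2. *Each row has at most three variables. At most one of them lies outside the row's cell, and it lies in a cell to which an old equation of the row's cell referred.*
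3. *Every value in a cell is within $\eta M^C$, in $L^2$, of the value of the old display variable.*

*Proof.* Give each cell a new variable $c$, its *carrier*, whose value is that of the display variable $s_0$. Replace each old variable $s$ of the cell by a variable $t_s$ with value $c+\eta s$. Replace a source $s$ by $(t_s-c)/\eta$, and add the equation

$$
t_{s_0}=(1+\eta)c.\tag{4}
$$

In each old equation, substitute $t_s-c$ for each variable $s$, using the carrier of the cell of $s$. The result has the form $\sum_{i=1}^a\lambda_iw_i=0$, where $a\le6$ and the $w_i$ are new variables. Let $c$ be the carrier of the equation's own cell. Add variables $q_1,\dots,q_{a-1}$ to that cell, and replace the equation by the chain

$$
q_i=q_{i-1}+\eta\lambda_iw_i\quad(1\le i\le a),\qquad\text{where }q_0\text{ and }q_a\text{ both denote }c.\tag{5}
$$

Give the $q_i$ the values prescribed by (5). All the new equations then hold, and properties 1–3 follow directly.

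It remains to verify the inequality in (3). Take any assignment that violates each new equation by at most $\sigma$, and put $\hat s=(t_s-c)/\eta$. Summing (5) shows that $\hat s$ violates each old equation by at most $6\sigma/\eta^2$. The old sources evaluated at $\hat s$ equal the new sources. So $\hat s$ is within $6M\sigma/\eta^2$ of the exact old solution with those sources.

By (4), $|c-\hat s_0|\le\sigma/\eta$, which controls the carriers. The identity $t_s=c+\eta\hat s$ then controls each $t_s$, and (5) controls each $q_i$. All the errors are at most $(M/\eta)^C\sigma$. ∎

**Lemma 3** *Fix $k$. Suppose the cells of an $M$-system form an $\ell\times\ell$ array, and each cell has between $1$ and $k$ variables and meets at most $k$ rows. Suppose each row has at most three variables, lying in one cell or in two adjacent cells.*

*Then there is an $M^{O_k(1)}$-system with a placement in the $B\ell\times B\ell$ grid, where $B$ depends only on $k$. Each pixel in the $B\times B$ block of a cell receives the value of an old variable of that cell, or the mean of two such values.*

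*Proof.* Draw the cells as unit squares and the variables as interior points. Draw each row as a point inside its cell, or on the common side if it involves two cells. Join each variable to each row containing it by an arc inside the variable's cell. Choose the arcs so that each cell has $O_k(1)$ crossings, all transversal and each between two arcs.

Cut the arcs at the crossings and introduce a variable for each piece. Equate the first piece of each arc to the variable where the arc starts. In each old row, replace every variable by the last piece of its arc. At a crossing with pieces $a_1,a_2,a_3,a_4$ in cyclic order, add a variable $o$ and the equations
$$
a_1+a_2=2o,\qquad a_2+a_3=2o,\qquad a_3+a_4=2o.
$$
These are equivalent to $a_1=a_3$, $a_2=a_4$ and $o=(a_1+a_2)/2$, so the values are as claimed. If all equations are violated by at most $\sigma$, each piece is within $O_k(\sigma)$ of its old variable. The old equations are then violated by $O_k(M\sigma)$, and the old and new sources differ by $O_k(M\sigma)$. This gives (3).

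The graph joining variables that share a row can now be drawn without crossings. In a small disc at each former crossing, draw the three triangles $oa_ia_{i+1}$. In a small disc at each row point, join its at most three pieces pairwise. Every variable stays inside its cell. The side of a cell is crossed only near row points, by at most two edges at each.

Use fixed positions on the sides for the row points and for these crossing edges. Only finitely many cell drawings are then needed, and we take them polygonal. Each can be traced in every sufficiently fine grid: expand the variables into trees of maximum degree three, and follow the edges by disjoint grid paths, ending at the boundary pixels nearest the prescribed crossing points. One $B$ serves for all the drawings.

Assign each path to an endpoint variable in the same block. Then attach the unused pixels, one at a time, to an adjacent set in the same block. This gives the placement. ∎

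## 2 Proof of Theorem 1 and Its Corollaries

Let $x\sim\mathcal N(0,\Sigma)$, $h=\lceil2\tau(\Sigma)\rceil$ and $\ell=gh$. Replace each pixel by $h\times h$ cells. We construct an $\ell^C$-system in which every cell belonging to pixel $u$ displays $x_u$.

**A multiscale recursion.** We work in the Hilbert space of random variables spanned by the coordinates of $x$. A dyadic square of side $2^j$ has *level* $j$. Put $\mathcal V_Q=\operatorname{span}\{x_u:u\in Q\}$, and define
$$
\mathcal K_Q=\mathcal V_Q\cap\mathcal V_{Q^c}^\perp\ \ (j\ge1),\qquad\mathcal K_Q=0\ \ (j=0),\qquad\mathcal X_Q=\mathcal V_Q\ominus\mathcal K_Q.
$$
For $j\ge1$, the map $w\mapsto\mathbb E[wx_{Q^c}]$ on $\mathcal V_Q$ has kernel $\mathcal K_Q$, and its rank is that of $\Sigma_{Q,Q^c}$. Hence $\dim\mathcal X_Q\le\rho_j$ for all $j<J$, and $\mathcal X_Q=0$ at the root.

Let $Q_1,\dots,Q_4$ be the children of $Q$. Each $\mathcal K_{Q_a}$ lies in $\mathcal K_Q$. It is orthogonal to $\mathcal X_{Q_a}$ and to the spaces $\mathcal V$ of the other children. Put $\mathcal W_Q=\mathcal K_Q\ominus\bigoplus_a\mathcal K_{Q_a}$. Then
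$$
\sum_a\mathcal X_{Q_a}=\mathcal V_Q\ominus\bigoplus_a\mathcal K_{Q_a}=\mathcal X_Q\oplus\mathcal W_Q.
$$
The spaces $\mathcal W_Q$ are mutually orthogonal. For disjoint squares this follows from the definition of $\mathcal K_Q$. For $R\subset Q_a$ it follows from $\mathcal W_R\subset\mathcal K_{Q_a}$.

Choose orthonormal bases $\xi_Q$ of $\mathcal X_Q$ and $w_Q$ of $\mathcal W_Q$. The coordinates of all the $w_Q$ are independent standard normals, and

$$
\xi_{Q_a}=T_{Q_a}\binom{\xi_Q}{w_Q},\qquad\|T_{Q_a}\|\le1.\tag{6}
$$

At level $j$, the vector $(\xi_Q,w_Q)$ has at most $4\rho_{j-1}$ coordinates. At a leaf we take $x_u=\sqrt{\Sigma_{uu}}\,\xi_{\{u\}}$, unless $x_u=0$.

**Layout.** A dyadic interval of level $j<J$ covers $2^jh$ cell indices. Reserve $2\rho_j$ of them for that interval, with no index reserved twice. This can be done greedily in increasing order of level, since an interval and all its dyadic subintervals together need
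$$
\sum_{i\le j}2^{j-i}\cdot2\rho_i\le2^jh
$$
indices. We use these reservations for both the horizontal and the vertical lines of cells.

A *wire* is a line of variables, one per cell, with consecutive variables equated. For each square $Q$ of level $j\ge1$, do the following.

1. Give each coordinate of $(\xi_Q,w_Q)$ a horizontal wire across $Q$. Use the $4\rho_{j-1}$ lines reserved for the two halves of the vertical side of $Q$. On each wire of $w_Q$, declare one variable a source.
2. Give each coordinate of each $\xi_{Q_a}$ its own vertical line, among those reserved for the horizontal side of $Q_a$. Two children share these $2\rho_{j-1}$ lines, so there are enough.
3. On that line, run a partial sum from the top of $Q$ to the bottom. Each variable equals the preceding one (initially zero), plus the appropriate entry of $T_{Q_a}$ times the horizontal wire of $Q$ in that cell, if there is one. A vertical wire on the same line carries the total back up.
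4. If $j\ge2$, equate this vertical wire to the horizontal wire of the same coordinate in $Q_a$, in the cell where they meet. If $j=1$ and $Q_a=\{u\}$, set the display variable in one cell of $u$ on this line to $\sqrt{\Sigma_{uu}}$ times the wire.

Finally, equate the display variables of adjacent cells of the same pixel. If $x_u=0$, set its display variables to zero.

Each cell has at most four variables: a horizontal wire, a partial sum, a vertical wire and a display. Each equation has at most three variables, lying in one cell or two adjacent cells, and we assign it to one of those cells. All coefficients and variances are at most one in absolute value. By (6), the displays have the required values.

To verify (3), suppose each equation is violated by at most $\sigma$. Let $e_j$ be the largest Euclidean error of $(\xi_Q,w_Q)$ at level $j$, read at the points where the coordinates enter their horizontal wires. Then $e_J=0$. An error changes by at most $\ell\sigma$ along a wire, so (6) gives $e_{j-1}\le e_j+C\ell^3\sigma$. All errors are therefore at most $\ell^C\sigma$.

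*Proof of Theorem 1.* For (a), apply Lemma 2 to this system, and then Lemma 3 with an absolute constant $k$. We obtain an $(\ell/\eta)^C$-system placed in a grid where each original pixel $u$ occupies a block of side $Bh\le3B\tau(\Sigma)$. All values in that block are within $\eta\ell^C$ of $x_u$ in $L^2$.

Duplicating horizontal and vertical lines of the grid preserves a placement, so every block side $b\ge Bh$ is available. Choose $\eta=\epsilon\ell^{-C'}$, with $C'$ large enough that the covariance of the values is within $\epsilon/2$ of $\Sigma^{[b]}$. Lemma 1, with accuracy $\epsilon/2$, gives (a).

For (b), magnification preserves the rank of each cross-covariance. Hence (2) gives $\rho_j\le4b2^j$. ∎

*Proof of Corollary 1.* Since $\rho_j\le\min(4^j,r)$, we have $\tau(\Sigma)\le\sum_j\min(2^j,r2^{-j})\le4\sqrt r$. Rescale $\Sigma$ and apply (a).

Conversely, let $j$ be the largest integer below $J$ with $4^j\le r$, so that $2^j\ge\sqrt r/2$. For $\Sigma=FF'$ with generic $F\in\mathbb R^{g^2\times r}$, we have $\rho_j=4^j$. Now apply (b). ∎

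*Proof of Corollary 2.* Keep the weights and means, and let $\Omega_k^{-1}\to\Sigma_k$ with $\Omega_k\in\mathcal G$. The densities of $y$ converge pointwise, and hence the laws converge in total variation. The estimators (1) converge pointwise and are bounded by a fixed multiple of $1+\|y\|$. Dominated convergence gives the second claim. ∎

## 3 Proof of Theorem 2

We first reduce both error criteria to one quantity. With $x$ and $\Phi$ as in Definition 3.4, let
$$
\Lambda(\Sigma,\Omega)^2=\tfrac1n\,\mathbb E\operatorname{dist}\big(x,\operatorname{col}(\Omega^{-1}\Phi')\big)^2.
$$

**Lemma 4** *Let $\operatorname{rank}\Sigma\le r$ and $m>2r$.*

*(a) For every $\Omega\succ0$, we have $\mathcal E_m\ge\Lambda$ and $D\ge\Lambda/3$.*

*(b) Suppose $\bar x$ is centred and jointly Gaussian with $x$, and $\mathbb E\|x-\bar x\|^2\le n\delta^2$. Suppose its covariance $\bar\Sigma$ is a $\mathcal C$-limit of rank at most $r$. Then $\inf_{\mathcal C}D\le\delta$ and $\inf_{\mathcal C}\mathcal E_m\le\sqrt2\,\delta$. The bound on $D$ needs no rank assumption.*

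*Proof.* Let $V$ be a subspace of dimension $k\le r$ with orthonormal basis $U$. Let $w$ be a fixed vector, with component $w_\perp$ orthogonal to $V$. Then $\Phi U$ and $\Phi w_\perp$ are independent. The inverse Wishart mean gives $\mathbb E\|(\Phi U)^+\|_F^2=k/(m-k-1)$, so

$$
\mathbb E\|U(\Phi U)^+\Phi w-w\|^2=\Big(1+\frac k{m-k-1}\Big)\|w_\perp\|^2\le2\operatorname{dist}(w,V)^2.\tag{7}
$$

(a) The estimate $\hat x$ lies in $\operatorname{col}(\Omega^{-1}\Phi')$, which proves the first claim. For the second, couple $x^*\sim\mathcal N(0,\Omega^{-1})$ with $x$, independently of $\Phi$. The conditional mean of $x^*$ given $(\Phi,\Phi x^*)$ lies in the same column space. By its optimality, and by (7) with $V=\operatorname{col}\Sigma$, its mean squared error is at most $2\mathbb E\|x^*-x\|^2$. The triangle inequality gives $\Lambda\le(1+\sqrt2)D$.

(b) The first claim follows from continuity of the matrix square root. For the second, write $\bar\Sigma=FF'$ with $F$ of full column rank, and let $\Omega^{-1}\to\bar\Sigma$ with $\kappa$ fixed. The estimates converge to
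$$
F(F'\Phi'\Phi F+\kappa^{-1}I)^{-1}F'\Phi'y,
$$
and they are dominated by a constant multiple of $\|\Phi\|^2\|x\|$. As $\kappa\to\infty$, this expression converges to $F(\Phi F)^+y$. It is dominated by $\|F\|\,\|(\Phi F)^+y\|$, which is square integrable by (7). Now apply (7) with $V=\operatorname{col}F$. ∎

**Test images.** Split the grid into $p=n/b^2$ blocks of side $b$. Let $\psi_k(u)$ be $1/b$ times the $\ell_\infty$ distance from $u$ to the complement of block $k$ in $\mathbb Z^2$. Then $0\le\psi_k\le1$ and $\|\psi_k\|^2\ge cb^2$. Given a centred Gaussian vector $\zeta\in\mathbb R^p$ with unit variances and rank at most $r$, put
$$
x=\tfrac12p^{-\alpha/2}\sum_k\zeta_k\psi_k.
$$
The $L^2$ norm of $x_u-x_v$ is at most $(b/L)^\alpha\min(1,\|u-v\|_\infty/b)$. So the covariance of $x$ belongs to $\mathcal H_r$.

Define $(\Psi w)_k=2p^{\alpha/2}\langle w,\psi_k\rangle/\|\psi_k\|^2$, so that $\Psi x=\zeta$. Bessel's inequality gives

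$$
\Lambda^2\ge c\,p^{-\alpha}\cdot\tfrac1p\,\mathbb E\operatorname{dist}\big(\zeta,\operatorname{col}(\Psi\Omega^{-1}\Phi')\big)^2.\tag{8}
$$

*Proof of Theorem 2.* **Upper bounds.** Let $b$ be the least power of two with $b\ge C\sqrt{\min(r,L)}$. If $b\ge L$, use $\bar x=0$ in Lemma 4(b). Otherwise, let $\bar x$ repeat one pixel of $x$ throughout each block of side $b$. Its rank is at most $\min(r,(L/b)^2)\le\min(r,L)$, so its covariance is a $\mathcal G$-limit by Corollary 1. Apply Lemma 4(b) with $\delta=(b/L)^\alpha$.

**Lower bounds.** The classes $\mathcal H_r$ increase with $r$, so we may assume $r\le L$. Let $h\ge8$ be the largest power of two with $h^2\le r$, and put $b=h/8$. Then $64n/r\le p\le256n/r$, and in particular $m\le p/4$. Group the blocks into tiles of $h\times h$ blocks. On every tile, let $\zeta$ equal the same vector $z\sim\mathcal N(0,I_{h^2})$.

Fix $\Omega\in\mathcal G$ and put $\Gamma=\Omega^{-1}$. For a tile $T$, let $\Psi_T$ be the corresponding diagonal block of $\Psi$, and let $\Phi_T$ be the corresponding columns of $\Phi$. By (2), $\operatorname{rank}\Gamma_{T,T^c}\le4hb=h^2/2$. So there is a matrix $U_T$ with $h^2/2$ orthonormal rows such that $U_T\Psi_T\Gamma_{T,T^c}=0$. Consequently,
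$$
X_T:=U_T(\Psi\Gamma\Phi')_T=U_T\Psi_T\Gamma_{T,T}\Phi_T'
$$
is a linear function of $\Phi_T$ alone.

Stack the $X_T$ into a matrix $X$ and the $U_T$ into a matrix $Y$. Let $\Pi$ be the orthogonal projection onto $\operatorname{col}X$. The block diagonal matrix formed by the $U_T$ is a contraction, so
$$
\mathbb E\operatorname{dist}\big(\zeta,\operatorname{col}(\Psi\Gamma\Phi')\big)^2\ge\mathbb E\|(I-\Pi)Yz\|^2=p/2-\operatorname{tr}\big(\mathbb E[\Pi]\,YY'\big).
$$
Changing the sign of one $\Phi_T$ preserves the law of $\Phi$ and changes the sign of $X_T$ only. Hence $\mathbb E[\Pi]$ is block diagonal. The diagonal blocks of $YY'$ are identities, so the trace equals $\mathbb E\operatorname{tr}\Pi\le m\le p/4$.

Now (8) gives $\Lambda\ge c(r/n)^{\alpha/2}$, and Lemma 4(a) gives both lower bounds. ∎

## 4 Proof of Theorem 3

**Lower bounds.** We use the following bound [15, 16]: if $k\ge N$, then $k$ real polynomials of degree at most $d$ in $N$ variables take at most $(8edk/N)^N$ sign vectors in $\{-1,0,1\}^k$.

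Say that $\Phi$ *captures* a matrix $S\in\{\pm1\}^{p\times r}$ if
$$
\|S-\Psi\Omega^{-1}\Phi'W\|_F^2\le pr/4\quad\text{for some }\Omega\in\mathcal S\text{ and }W\in\mathbb R^{m\times r}.
$$
In that case $S$ differs in at most $pr/4$ entries from the sign matrix of $\Psi\operatorname{adj}(\Omega)\Phi'W$.

Fix $\Phi$. There are at most $n^{4n}$ ways to choose $2n$ positions above the diagonal of $\Omega$. For each choice, the entries of $\Psi\operatorname{adj}(\Omega)\Phi'W$ are polynomials of degree at most $n$ in $3n+mr\le6n$ variables. So for $6n\le pr\le n^2$, at most $e^{C_1n\log n}$ sign matrices occur in total.

By Hoeffding's inequality, a uniformly random $S$ lies within Hamming distance $pr/4$ of a given sign matrix with probability at most $e^{-pr/8}$. Let $p$ be the least power of four with $pr\ge16C_1n\log n$. The assumption $r\ge C\log n$ ensures $p\le n$. Every $\Phi$ then captures at most half of all $S$. By averaging, some fixed $S$ is captured with probability at most $1/2$ over $\Phi$.

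Use the test image with $\zeta=Sz/\sqrt r$, where $z\sim\mathcal N(0,I_r)$. Whenever $S$ is not captured, every $\Omega\in\mathcal S$ satisfies
$$
\mathbb E_z\operatorname{dist}\big(\zeta,\operatorname{col}(\Psi\Omega^{-1}\Phi')\big)^2=\tfrac1r\min_W\|S-\Psi\Omega^{-1}\Phi'W\|_F^2>p/4.
$$
By (8), $\Lambda\ge cp^{-\alpha/2}$, and $p\asymp n\log n/r$. Lemma 4(a) gives both lower bounds.

**Upper bounds.** Let $\Sigma\in\mathcal H_r$, and write $x_u=f_u'z$ with $z\sim\mathcal N(0,I_r)$. Fix a small absolute constant $\theta$. Taking the constant in the theorem large makes $n$ large in terms of $\theta$. Let $d$ be the largest integer with $4^d\le\theta n\log n/r$, and put $\delta=2^{-d\alpha}$.

For each dyadic square $Q$ of side $L2^{-k}$, where $0\le k\le d$, choose a pixel $u\in Q$. Round $f_u$ to a nearest point $f_Q$ of $(\delta/\sqrt r)\mathbb Z^r$. On the squares with $k=d$, put $\bar x_u=f_Q'z$. Then $\mathbb E(x_u-\bar x_u)^2\le4\delta^2$, and $\delta\asymp(r/(n\log n))^{\alpha/2}$. By Lemma 4(b), it suffices to show that the covariance of $\bar x$ is an $\mathcal S$-limit.

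Let $Q^+$ be the parent of $Q$, with $f_{Q^+}=0$ at the root. The Hölder condition shows that the integer vector $a_Q=(\sqrt r/\delta)(f_Q-f_{Q^+})$ has norm at most $4\cdot2^{d-k}\sqrt r$. Encode each integer $a$ by a prefix code of length $O(\log(2+|a|))$. By concavity, the code of $a_Q$ has $O(r(d-k+1))$ bits.

Cut the coordinates of $a_Q$ greedily into consecutive runs, each of which has at most $\frac14\log_2n$ bits or is a single coordinate. Two consecutive runs together exceed this length. Hence there are $O(1+r(d-k+1)/\log n)$ runs.

Following [13], tabulate $\sum_ia_iz_i$ for every possible run of at most $\frac14\log_2n$ bits. A run is determined by its starting position and its code, so the table has at most $2rn^{1/4}\le2n^{3/4}$ entries. Each entry is obtained from a shorter one, or from zero, by an equation with at most three variables. Then obtain $f_Q'z$ from $f_{Q^+}'z$ using one such equation per run. The total number of variables and equations is
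$$
O\Big(n^{3/4}+\sum_{k\le d}4^k\big(1+r(d-k+1)/\log n\big)\Big)=O\big(n^{3/4}+4^dr/\log n\big)=O(\theta n).
$$
The sources $z_1,\dots,z_r$ determine all the variables, so this is an $M$-system for some finite $M$.

Take the $4^d$ smallest squares as cells, with display variables $f_Q'z$. Distribute the other variables and the equations evenly among the cells, and apply Lemma 2. Each cell has $n/4^d\ge1/\theta$ pixels, and it now holds $O(\theta n/4^d)$ variables and rows. For small $\theta$, we can give every variable its own pixel in its cell.

Join the pixels whose variables share a row, which uses $O(\theta n)\le n$ edges. Join each spare pixel to the carrier of its cell and assign it to that carrier, which uses at most $n$ more edges. This is a placement in a graph with at most $2n$ edges. Applying Lemma 1 and letting $\eta,\epsilon\to0$ shows that the covariance of $\bar x$ is an $\mathcal S$-limit. ∎
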